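# Randomized schemes with less work per constraint for convex programs with many more constraints than variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adler and Shamir solve a convex program with $n$ constraints in $d$ variables by an expected $O(d\log n)$ subproblems of size $4d^2+2d+1$ and $O(dn\log n)$ constraint checks. We reduce the work per constraint in two ways.

For every feasible program whose subproblems have unique optima, an expected $O(dn)$ checks suffice, with subproblems of the same size and number. This number of checks is optimal for large $n$ when the constraints are black boxes.

If the constraints have $\nu$-self-concordant barriers, the domain is bounded and an interior ball is known, the factor $d$ can be removed too. An $\varepsilon$-optimal point for any convex objective is then found at the expected cost of $\tilde O(\nu\Lambda)$ barrier operations per constraint, plus a polynomial term independent of $n$. The parameter $\Lambda$ is at most logarithmic in $1/\varepsilon$ and the aspect ratio. This gives nearly linear time for dense second-order cone and quadratically constrained programs when $n$ exceeds a fixed polynomial in $d$ and that logarithm.

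*Key words:* Convex programming, second-order cone programming, randomized algorithms, self-concordant barriers, complexity.

## 1. Introduction

This paper concerns the minimization of a convex function of $d$ variables under $n$ convex constraints, where $n$ is far larger than $d$. In this range the running time is governed by how often each constraint must be examined.

Extending a method of Clarkson [6], Adler and Shamir [2, Theorem 3.2] obtained the expected time

$$O\big(dn\log n\cdot C_{\rm CHECK}+d\log n\cdot C_{\rm SOLVE}(4d^2+2d+1)\big).\tag{1}$$

Here $C_{\rm CHECK}$ is the cost of testing one constraint at one point, and $C_{\rm SOLVE}(m)$ is the cost of solving a subproblem with $m$ constraints. Clarkson's two-level algorithm [6] (see also [5]) needs only $O(dn+d^3\sqrt n\log n)$ checks, but it solves $O(d^2\log n)$ subproblems. Linear programming is now known to be strongly polynomial, a result of OpenAI sharpened in [12]. Using such a solver in these reductions still leaves about $d$ checks per constraint.

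Other methods pay for the number $L$ of bits of accuracy. Cutting plane methods examine each constraint $O(dL)$ times [10]. For linear programs, Lee and Sidford [11] reduced this to $\tilde O(\sqrt d\,L)$, and van den Brand et al. [4, 3] reached the nearly linear time $\tilde O((nd+d^{2.5})L)$. We know of no comparable bound for $n$ nonlinear constraints, or for an objective given by an oracle.

Our first result (Theorem 3.1) replaces (1) by

$$O\big(dn\cdot C_{\rm CHECK}+d\log n\cdot C_{\rm SOLVE}(4d^2+2d+1)\big)\tag{2}$$

with no additional hypothesis. It saves a factor $\log n$ in checks over [2], and a factor $d$ in subproblems over the two-level algorithm. The first term of (2) is optimal for black-box constraints and large $n$ (Theorem 3.2).

Our second result (Theorem 4.4) goes below $d$ examinations per constraint. It requires a $\nu$-self-concordant barrier for each constraint, a bounded domain and a known interior ball. It finds an $\varepsilon$-optimal feasible point in expected time

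$$\tilde O(\nu\Lambda\,n\cdot C_{\rm BAR})+(d\nu L)^{O(1)}(C_{\rm BAR}+C_f).\tag{3}$$

Here $C_{\rm BAR}$ and $C_f$ are the costs of one barrier operation and one objective evaluation, and $\tilde O$ hides powers of $\log(nd\nu L)$. For dense linear, factored quadratic and second-order cone constraints, $\nu\le2$ and $C_{\rm BAR}$ is proportional to the size of a constraint.

The parameter $\Lambda$ is always $O(L)$. It is an *average* over the constraints, and it stays bounded as $\varepsilon\to0$ apart from the share of the constraints that are tight at the optimum. In this respect (3) also sharpens the leading term of [4, 3] for linear programs, although our additive term is much larger. If subproblem optima are unique and $\varepsilon$ is below the gap between the optimal value and the lower subproblem values, the exact optimum follows (Corollary 5.1).

The first scheme modifies Clarkson's weight doubling so that light constraints are rarely checked. The second follows the central path of the *averaged* barrier of a random sample, and enforces the other constraints by cuts. Sketches find the constraints that need attention. The use of sketches over dyadic time intervals is taken from [4, 7].

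Section 2 gives the assumptions and tools. Sections 3 and 4 present the two schemes, Section 5 treats concrete problem classes, and Section 6 records some limitations.

## 2. The problem and some preliminary results

Let $N=\{1,\dots,n\}$ with $n\ge d\ge2$. Let $f,g_1,\dots,g_n$ be convex functions on $\mathbb R^d$, put $C_i=\{x: g_i(x)\le0\}$, and let $X$ be a closed convex set. For $Q\subset N$ consider

$$(\mathrm P(Q))\qquad\text{minimize } f(x)\quad\text{subject to}\quad x\in X,\quad x\in C_i\ \ (i\in Q).$$

Its optimal value is $\mathrm{val}(Q)$. We wish to solve $(\mathrm P)=\mathrm P(N)$, whose value is $f^*$. Time is measured on a uniform-cost machine with real arithmetic and random choices. In Sections 4 and 5, square roots and logarithms also have unit cost. The Euclidean norm is written $|\cdot|$.

For the first scheme, $X$ is described by at most $d+1$ constraints that enter every subproblem, as in [2]. We assume:

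**(A)** (P) is feasible, and every $\mathrm P(Q)$ has a unique optimal solution $x(Q)$.

Write $x^*=x(N)$. By (A), $\mathrm{val}(Q)=f^*$ implies $x(Q)=x^*$. The next two propositions are known [2, 6, 8], and we include their short proofs.

**Proposition 2.1.** *Under (A), every $Q$ contains a set $Z$ with $|Z|\le d$ such that $x(Q')=x(Q)$ whenever $Z\subset Q'\subset Q$. If $Z$ is such a set for $N$, then every $x(Q)\ne x^*$ violates a constraint of $Z$.*

**Proof.** The sets $\{x\in X:f(x)<\mathrm{val}(Q)\}$ and $C_i$, $i\in Q$, have no common point. By Helly's theorem, neither do some $d+1$ or fewer of them. The first set must be among these, because (P) is feasible. The others give $Z$ with $\mathrm{val}(Z)=\mathrm{val}(Q)$, and uniqueness yields the first claim. For the second, a point $x(Q)$ that satisfies $Z$ has value at most $f^*=\mathrm{val}(Z)$, so it equals $x(Z)=x^*$. □

**Proposition 2.2.** *Under (A), draw $m$ constraints independently, with probabilities proportional to positive weights $u_i$. Let $V$ be the set of constraints violated by the optimum of the sample. Then $E\,u(V)\le\frac d{m+1}u(N)$.*

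**Proof.** Draw one more constraint. By Proposition 2.1, at most $d$ of the $m+1$ draws are violated by the optimum of the other $m$. By symmetry, this happens to the last draw with probability at most $d/(m+1)$. □

For the second scheme we replace (A) by the following assumptions.

**(B1)** $X$ lies in the unit ball, and $|f|\le1$ on $X$. A value and subgradient of $f$, or a separation query for $X$, takes time $C_f$.

**(B2)** $X$ and all the $C_i$ contain the ball of a known radius $r\le1$ about the origin.

**(B3)** The interior of $C_i$ is the domain of a $\nu$-self-concordant barrier $\phi_i$, where $\nu\ge1$. Its Hessian is $M_i(x)^TM_i(x)$ for a matrix $M_i(x)$ with a fixed number of rows. Each of the following takes time $C_{\rm BAR}\ge d$:

- testing whether $x\in\operatorname{int}C_i$, and otherwise finding $a\ne0$ with $a^T(x'-x)\le0$ for all $x'\in C_i$;
- evaluating $\phi_i(x)$ and $\nabla\phi_i(x)$;
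- multiplying a vector by $M_i(x)$ or its transpose.

Put $\|h\|_{i,x}=|M_i(x)h|$. We need four standard facts ([13, Sections 4.1–4.2], [14, Chapter 2]), stated without the index $i$. For $x,y\in\operatorname{int}C$:

**(S1)** If $\|h\|_x\le\frac12$, then $x+h\in\operatorname{int}C$ and $\frac12\|\cdot\|_x\le\|\cdot\|_{x+h}\le2\|\cdot\|_x$.

**(S2)** $\phi(y)\ge\phi(x)+\nabla\phi(x)^T(y-x)+\frac14\min(1,\|y-x\|_x^2)$.

**(S3)** $\nabla\phi(x)^T(y-x)\le\nu\min(1,\|y-x\|_x)$.

**(S4)** $\phi((1-\mu)x+\mu w)\le\phi(x)-\nu\ln(1-\mu)$ for $w\in C$ and $0\le\mu<1$.

Let $\varrho_i(x)$ be the distance from $x$ to the complement of $C_i$. We measure a move from $x$ to $y$, as seen by constraint $i$, by

$$J_i(x,y)=\tfrac12\phi_i(x)+\tfrac12\phi_i(y)-\phi_i\big(\tfrac{x+y}2\big).$$

We set $J_i=\infty$ unless both points are interior to $C_i$.

**Proposition 2.3.** *Let $x\in\operatorname{int}C_i$.*

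*(a) For every $y$, $\min(1,\|y-x\|_{i,x}^2)\le64\min(1,J_i(x,y))$.*

*(b) For $y\in\operatorname{int}C_i$, $|\phi_i(x)-\phi_i(y)|\le4\nu\sqrt{J_i(x,y)}+2J_i(x,y)$.*

*(c) If also $|x-y|\le2$, then $\phi_i(x)-\phi_i(y)\le\nu\ln(1+2/\varrho_i(x))$.*

**Proof.** We may assume that $J=J_i(x,y)$ is finite and $x\ne y$. Put $z=(x+y)/2$ and $h=(y-x)/2$, and write $\phi(z\pm h)=\phi(z)\pm\nabla\phi(z)^Th+D_\pm$. Then $D_\pm\ge0$ and $D_++D_-=2J$. By (S2), $\min(1,\|h\|_z)\le2\sqrt J$.

Part (a) is trivial if $J\ge1/64$. Otherwise (S1) gives $\|y-x\|_x\le4\|h\|_z\le8\sqrt J$. Part (b) follows because (S3) gives $|\nabla\phi(z)^Th|\le2\nu\sqrt J$. For (c), extend the segment from $y$ through $x$ by the length $\varrho_i(x)$, and apply (S4). □

The last tool finds the constraints for which a given move is large. It is a tree of sketches as in [7]. Given matrices $M_1,\dots,M_n$, each of the form $M_i(x)$ for its own point $x$, define

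$$\mathrm{load}(h)=\sum_i\min(1,|M_ih|^2).$$

**Proposition 2.4.** *Let $0<\theta\le1$, $U\ge1$ and $p=\lceil24\ln(16nU^2)\rceil$. There is a randomized structure, built in time $O(npC_{\rm BAR})$, that supports two operations:*

- *replacing one $M_i$, in time $O(pC_{\rm BAR}\log n)$;*
- *the query $\mathrm{HEAVY}(h)=\{i:|M_ih|>\theta\}$, in time $O(npC_{\rm BAR})$.*

*Fix in advance a sequence of operations with at most $U$ queries. With probability at least $1-1/(4U)$, every answer is correct and takes time $O((1+\mathrm{load}(h)/\theta^2)\,pC_{\rm BAR}\log n)$.*

**Proof.** Draw matrices $\Pi_i$ with $p$ rows and independent random $\pm1$ entries. Take a balanced binary tree with leaf set $N$, and store $S_v=\sum_{i\text{ below }v}\Pi_iM_i$ at each node $v$. This gives the construction and replacement times. A query descends from the root through the nodes with $|S_vh|^2>p\theta^2/2$. It computes $|M_ih|$ exactly at the leaves it reaches.

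Let $s_v=\sum_{i\text{ below }v}|M_ih|^2$. By [1], $|S_vh|^2/p$ lies in $[s_v/2,\,3s_v/2]$ except with probability $2e^{-p/24}$. A union bound gives this for all nodes and queries with the stated probability. Then every required leaf is reached, and the search passes only through nodes with $s_v>\theta^2/3$. Each depth has at most $3\,\mathrm{load}(h)/\theta^2$ such nodes. □

## 3. A scheme for arbitrary convex constraints

Each constraint $i$ has a *level* $j_i\ge0$. The level determines both its chance of entering the subproblem and its chance of being checked. Put

$$\ell=\lceil\log_2n\rceil,\qquad q_j=\min\big(1,(3/2)^j/\ell\big).$$

A constraint is promoted only when it is caught violated. It is also occasionally demoted, which keeps the frequently checked constraints few.

**Algorithm LAZYOPT.**

*Step 1.* Set $j_i\leftarrow0$ for all $i$. Perform Steps 2 and 3 a total of $T=200d\ell$ times.

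*Step 2.* Draw $4d^2+d$ constraints independently, with probabilities proportional to $u_i=q_{j_i}2^{j_i}$. Use SOLVE to find their optimum $x$.

*Step 3.* Check each constraint $i$ at $x$ with probability $q_{j_i}$. If it is checked and violated, increase $j_i$ by one. If it is checked and satisfied, and $j_i>0$, decrease $j_i$ by one with probability $1/(2d)$.

*Step 4.* Among the $T$ points found, take one with the largest objective value and check all constraints there. Output it if it is feasible. Otherwise go to Step 1.

**Theorem 3.1.** *Under (A), LAZYOPT outputs $x^*$ in expected time*

$$O\big(dn\cdot C_{\rm CHECK}+d\log n\cdot C_{\rm SOLVE}(4d^2+2d+1)\big).$$

**Proof.** A feasible optimum of a subproblem is $x^*$, so the output is correct. We show that one pass through Steps 1–4 has the stated expected cost and succeeds with probability at least $3/5$.

Let $W_t$ be the value of $\sum_i2^{j_i}$ after $t$ iterations, and let $V$ be the set of constraints violated in the next iteration. Given $V$, the expected increase of $W_t$ is

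$$u(V)-\frac1{4d}\,u(\{i\notin V:j_i>0\})\ \le\ \frac{4d+1}{4d}\,u(V)-\frac{u(N)}{4d}+\frac n{4d\ell}.$$

Proposition 2.2 gives $E\,u(V)\le u(N)/(4d+1)$. Hence $EW_t\le n+tn/(4d\ell)\le51n$ for $t\le T$. Since $q_j\le2^j/\ell$, an iteration makes at most $51n/\ell$ checks on average. The pass therefore makes $O(dn)$ checks.

For the bookkeeping, keep one array for each level. Step 3 needs only the correct marginal probabilities. In array $j$ we take every $\lfloor1/q_j\rfloor$-th entry from a random offset, and retain it with probability $q_j\lfloor1/q_j\rfloor\ge\frac12$. In Step 2 we choose a level by the alias method and then a uniform entry of that level. The expected number of levels is $O(\ell)$, so this work is within the bound.

For the success probability, let $Z$ be the set given by Proposition 2.1 for $N$. Define

$$h(j)=\sum_{l<j}1/q_l\le3\ell+j,\qquad H=\sum_{i\in Z}h(j_i).$$

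In Step 3, a violated member of $Z$ adds $1$ to $H$ in expectation. A satisfied member at level $j>0$ subtracts $q_j/(2d\,q_{j-1})\le3/(4d)$ in expectation. So whenever $x\ne x^*$, the expected increase of $H$ is at least $1/4$.

Let $\sigma\le T$ be the number of iterations before $x^*$ first appears, with $\sigma=T$ if it does not appear. The event $\sigma\ge t$ is decided before Step 3 of iteration $t$. Consequently

$$\tfrac14E\sigma\le EH_\sigma\le d\Big(3\ell+E\log_2\sum_{t=0}^TW_t\Big)\le d\big(3\ell+\log_2(51n(T+1))\big)\le20d\ell.$$

Thus $\Pr[\sigma=T]\le2/5$. If $\sigma<T$, the point chosen in Step 4 has value $f^*$ and equals $x^*$. □

The next theorem shows that the first term cannot be reduced in this model.

**Theorem 3.2.** *Let $n\ge4d$. Suppose a randomized algorithm always finds $x^*$ under (A). Suppose it accesses the constraints only by yes/no checks at arbitrary points, and by SOLVE on sets of at most $n/4$ constraints. Then on some instance, the number of checks plus the total size of the solved sets has expectation $\Omega(dn)$.*

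**Proof.** Let $k=\lfloor d/2\rfloor$ and $f(x)=|x|^2$. Name the first $2k$ variables $u_j,v_j$, and let $X=\{x:u_j^2\le v_j\le1,\ j\le k\}$. Draw $a_1,\dots,a_k$ independently and uniformly from $[\frac12,1]$, and draw distinct random indices $\pi(1),\dots,\pi(k)$. Put $s_0=0$ and $s_j=v_j-2a_ju_j+a_j^2$, so that $(u_j-a_j)^2\le s_j\le4$ on $X$. For a large $M\ge4$, let

$$C_{\pi(j)}=\{x\in X:s_j\le Ms_{j-1}\},$$

and let all other $C_i$ equal $X$. Then (A) holds. Let $j$ be maximal with $\pi(1),\dots,\pi(j)\in Q$. The point $x(Q)$ has $(u_l,v_l)=(a_l,a_l^2)$ for $l\le j$, and its other coordinates vanish.

Consider the following simulation. In state $j$, the pairs $(\pi(l),a_l)$ with $l\le j$ have been revealed. While the current query names $\pi(j+1)$, reveal the next pair and increase $j$. Then answer as if every unrevealed constraint were $X$.

SOLVE is always answered correctly. A check can be answered wrongly only if $|u_l-a_l|<2/\sqrt M$ for an unrevealed $a_l$. Within $kn$ checks, the probability of this tends to zero as $M\to\infty$.

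If the algorithm stops, let the simulation continue by checking all indices cyclically. On entry to state $j<k$, the index $\pi(j+1)$ is uniform among at least $7n/8$ indices, independently of the past. With probability at least $3/7$, it is not among the first $n/2$ indices named from then on, including those of the current query. In that case the queries begun in state $j$ cost at least $n/4$.

Hence, with probability at least $1/3$, this happens in at least $k/7$ states. Then $a_k$ remains unrevealed until the cost reaches $kn/28$. Before that time an output is almost surely wrong, because $x^*$ contains $a_k$. □

In particular, once $n/\log n$ exceeds a suitable multiple of $d^2$, any such algorithm with the subproblem budget of (1) needs $\Omega(dn)$ checks.

## 4. A nearly linear scheme for constraints with barriers

Assume (B1)–(B3), and let $0<\varepsilon\le1$. Define

$$\lambda(x)=\frac1n\sum_{i\in N}\ln\Big(1+\frac2{\varrho_i(x)}\Big),$$

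$$\Lambda=1+\lambda(0)+\inf\{\lambda(x):x\text{ feasible},\ f(x)\le f^*+\varepsilon\}.$$

For an optimum $x^*$, the point $\hat x=(1-\varepsilon/2)x^*$ is feasible and has $f(\hat x)\le f^*+\varepsilon$. By convexity,

$$\varrho_i(\hat x)\ge\max(\varrho_i(x^*)/2,\ \varepsilon r/2).\tag{4}$$

So $\Lambda=O(\log(2/(r\varepsilon)))$. We use the parameters

$$L=\Big\lceil\log_2\frac{2d\nu}{r\varepsilon}\Big\rceil,\quad K=d\nu L,\quad\alpha=\frac1{8K^2},\quad\eta=\alpha^3,\quad\zeta=\frac{\eta r^2\varepsilon}{48\nu},$$

and the grid $\Gamma=(\zeta/d)\mathbb Z^d$. Note that $\log(1/\zeta)=O(L)$.

The scheme draws a sample $R$ of constraints and forms $\Psi=|R|^{-1}\sum_{i\in R}\phi_i$. It then approximately minimizes functions $F_0,\dots,F_T$ in turn. As usual in path following [13], an auxiliary leg precedes the main one.

- On the *first leg*, $F_k(x)=t_k|x|+\Psi(x)$. Here $t_0$ is the least number of the form $\eta(1+\alpha)^j$ that is at least $\nu/r$. At each stage $t_k$ is divided by $1+\alpha$, until it equals $\eta$.
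- On the *second leg*, $F_k(x)=t_kf(x)+\Psi(x)$. Here $t_k$ starts at $\eta$ and is multiplied by $1+\alpha$ until it is at least $2\nu/\varepsilon$.

Thus $T=O(L/\alpha)$. Put

$$I=\lfloor2d(d+1)\ln(1/\zeta)\rfloor+1,\qquad b=\lfloor\log_2T\rfloor+1,\qquad\theta=\frac1{8b},\qquad U=T(I+b).$$

Then $U=O(d^2L^2/\alpha)=O(K^4)$.

Each stage uses the ellipsoid method. One central cut costs $O(d^2)$ operations and multiplies the volume by at most $e^{-1/(2d+2)}$ [9]. Each constraint has an *anchor*, which is an earlier iterate, and the structure of Proposition 2.4 holds $M_i=M_i(\text{anchor of }i)$.

**Algorithm PATHOPT.**

*Step 1.* Form $R$ from $\lceil8\alpha^{-2}\ln(4U(3d/\zeta)^{2d})\rceil=O(K^5)$ independent uniform draws from $N$. Set $G\leftarrow\emptyset$ and $y_0\leftarrow0$. Anchor every constraint at $y_0$. Perform Steps 2 and 3 for $k=1,\dots,T$.

*Step 2.* Set $y_k\leftarrow y_{k-1}$. Starting from the unit ball, make $I$ central cuts. For each cut, round the current center to a point $y\in\Gamma$ within distance $\zeta$, and choose the normal as follows.

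- (a) If $y\notin X$, or $y\notin\operatorname{int}C_i$ for some $i\in R\cup G$, use the separating vector.
- (b) Otherwise, if $F_k(y)\ge F_k(y_k)$, use a subgradient of $F_k$ at $y$.
- (c) Otherwise *probe* $y$, by testing the constraints in $\mathrm{HEAVY}(y-y_{k-1})$. If $y$ is not interior to one of them, add that one to $G$ and use its separating vector. If there is none, set $y_k\leftarrow y$ and use a subgradient of $F_k$ at $y$.

A zero subgradient ends the step.

*Step 3.* Compute $\mathrm{HEAVY}(y_k-y_{k-2^j})$ for every $j\ge0$ such that $2^j$ divides $k$. Then anchor all reported constraints at $y_k$. If $y_k$ is not interior to one of them, go to Step 1.

*Step 4.* If $y_T$ is interior to every $C_i$, output $y_T$ and $R\cup G$. Otherwise go to Step 1.

From now on $y_k$ denotes the point held at the end of stage $k$. Let $P_k$ be the set of points of $X$ interior to all constraints that lie in $R\cup G$ at that time. The first proposition does not depend on the answers of HEAVY being correct.

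**Proposition 4.1.** *For every $x\in P_k$, $F_k(y_k)\le F_k(x)+\eta$.*

**Proof.** By (S3) and (B2), $|\nabla\Psi(0)|\le\nu/r\le t_0$. So the origin minimizes $F_0$.

Let $k\ge1$, and suppose that $x\in P_k$ has $F_k(x)<F_k(y_k)-\eta$. For $|z|\le r/2$, Proposition 2.3(c) gives

$$F_k(z)-F_k(x)\le2t_k+\nu\ln(1+4/r)\le12\nu/(r\varepsilon).$$

Put $\xi=\eta r\varepsilon/(12\nu)$. The points $(1-\xi)x+\xi z$ form a ball $B\subset P_k$ of radius $2\zeta$, and $F_k<F_k(y_k)$ on $B$.

Every normal $a$ chosen at a point $y$ in this stage satisfies $a^T(x'-y)\le0$ for all $x'\in B$. For separating vectors, this holds because $B\subset P_k$. For subgradients it holds strictly, because $F_k(y)\ge F_k(y_k)$. In particular, no subgradient vanishes.

Each center is within $\zeta$ of its rounded point. So the ball of radius $\zeta$ concentric with $B$ survives all $I$ cuts. This contradicts $e^{-I/(2d+2)}<\zeta^d$. □

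Call a run *ideal* if all HEAVY queries are answered correctly. The ideal run is determined by $R$.

**Proposition 4.2.** *In the ideal run, every $y_k$ is interior to all the $C_i$. If $y_a$ is the anchor of constraint $i$ after stage $k$, then $|M_i(y_k-y_a)|\le\frac14$.*

**Proof.** We use induction on $k$; the case $k=0$ is clear. Suppose that a constraint with anchor $y_a$ is not reported when $y$ is probed in stage $k$. Then $|M_i(y-y_a)|\le\frac14+\theta\le\frac12$, so $y\in\operatorname{int}C_i$ by (S1). Reported constraints are tested directly. This proves the first claim.

For the second, split $[a,k]$ into at most $2b$ intervals $[k'-2^j,k']$ with $2^j\mid k'$. Each was examined in Step 3 while the anchor was $y_a$, and $i$ was not reported. Therefore $|M_i(y_k-y_a)|\le2b\theta=\frac14$. □

Let $J$ be the average of the $J_i$ over $R$, and let $\lambda_R$ be the analogue of $\lambda$ for $R$. The next proposition is the source of the saving. There are $O(L/\alpha)$ stages, but each probe moves by only $O(\alpha^2\nu^2)$ in the measure $J$. Very short steps therefore make all the probes together cheap.

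**Proposition 4.3.** *The following hold in the ideal run.*

*(a) Every point $y$ probed in stage $k$ satisfies $J(y_{k-1},y)\le10\alpha^2\nu^2$.*

*(b) Let $\hat x\in X$ be interior to all the $C_i$, with $f(\hat x)\le f^*+\varepsilon$. For any index intervals $[a,c]$ with disjoint interiors, each lying within one leg,*

$$\sum J(y_a,y_c)=O\big(\nu(1+\lambda_R(0)+\lambda_R(\hat x))\big).$$

**Proof.** The function $F_k-\Psi$ is convex. Applying Proposition 4.1 to the midpoint of $y_k$ and $y$ therefore gives

$$J(y_k,y)\le\tfrac12\big(F_k(y)-F_k(y_k)\big)+\eta\qquad(y\in P_k).\tag{5}$$

(a) A probed point lies in $P_{k-1}$ and has $F_k(y)<F_k(y_{k-1})$. Write $J=J(y_{k-1},y)$. At the change of legs, $|F_k-F_{k-1}|\le2\eta$ on $P_{k-1}$, so (5) gives $J\le3\eta$.

Within a leg, $F_k=\gamma F_{k-1}+(1-\gamma)\Psi$ with $\gamma=(1+\alpha)^{\pm1}$. Hence

$$F_{k-1}(y)-F_{k-1}(y_{k-1})\le\alpha|\Psi(y)-\Psi(y_{k-1})|\le\alpha(4\nu\sqrt J+2J).$$

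The last inequality averages Proposition 2.3(b) and uses the concavity of the square root. By (5),

$$J\le2\alpha\nu\sqrt J+\alpha J+\eta\le\tfrac12J+4\alpha^2\nu^2+\eta,$$

which proves (a).

(b) Let $a,c$ be indices on one leg, named so that $t_a<t_c$. Let $g$ denote $|\cdot|$ on the first leg and $f$ on the second. By Proposition 4.2, $y_a$ and $y_c$ lie in every $P_k$.

Adding the inequalities of Proposition 4.1 for $a$ and $c$ gives $(t_c-t_a)(g(y_c)-g(y_a))\le2\eta$. Since $t_c-t_a\ge\alpha t_a$, we obtain $t_a(g(y_c)-g(y_a))\le2\eta/\alpha$. Now (5) gives

$$J(y_a,y_c)\le\tfrac12\big(\Psi(y_c)-\Psi(y_a)\big)+2\eta/\alpha.$$

As $J\ge0$, we may add intervals until they tile each leg. The right-hand sides then telescope, with total error $O(T\eta/\alpha)=O(1)$.

On the first leg the resulting difference of $\Psi$ is at most $\nu\lambda_R(0)$, by Proposition 2.3(c). On the second leg, Proposition 4.1 and $f(y_T)\ge f^*$ give

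$$\Psi(y_T)\le\Psi(\hat x)+t_T\varepsilon+\eta\le\Psi(\hat x)+5\nu.$$

Another application of Proposition 2.3(c) completes the proof. □

We can now bound the running time.

**Theorem 4.4.** *Under (B1)–(B3), PATHOPT outputs a feasible point $y$ and a set $Q$ of $O(K^5)$ constraints with*

$$f(y)\le\mathrm{val}(Q)+\varepsilon\le f^*+\varepsilon.$$

*Its expected running time is*

$$O\big(\nu\Lambda\,n\log^5(nK)\cdot C_{\rm BAR}+K^9C_{\rm BAR}+K^4C_f\big).$$

**Proof.** Step 4 guarantees feasibility. Let $x$ be feasible for $\mathrm P(R\cup G)$. Then $z=(x+y_T)/2$ lies in $P_T$, and $\Psi(z)\le\Psi(y_T)+\nu\ln2$ by (S4). Proposition 4.1 yields

$$\tfrac12t_T\big(f(y_T)-f(x)\big)\le\nu\ln2+\eta\le\nu.$$

Since $t_T\ge2\nu/\varepsilon$, the output is always correct.

To bound the time, we first transfer estimates from $R$ to $N$. Put $\rho(x,y)=\frac1n\sum_{i\in N}\min(1,J_i(x,y))$. For a fixed pair with $\rho\ge\alpha^2$, Chernoff's bound shows that the sample average falls below $\rho/2$ with probability at most $e^{-|R|\alpha^2/8}$. There are at most $(3d/\zeta)^d$ grid points in $X$. So with probability at least $1-1/(4U)$,

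$$\rho(x,y)\le2J(x,y)+\alpha^2\qquad\text{for all }x,y\in\Gamma\cap X.\tag{6}$$

Assume (6), and consider the ideal run. At every query in stage $k$, Proposition 4.2 and (S1) give $|M_ih|\le2\|h\|_{i,y_{k-1}}$. By Proposition 2.3(a),

$$\mathrm{load}(y-y_{k-1})\le256\,n\,\rho(y_{k-1},y)\qquad\text{for every }y.\tag{7}$$

By (6) and Proposition 4.3(a), the probes have total load $O(nU\alpha^2\nu^2)=O(n\alpha K^2)=O(n)$.

For a query in Step 3, split the move at $y_{k-1}$. By (7), its load is at most

$$512\,n\big(\rho(y_{k-2^j},y_{k-1})+\rho(y_{k-1},y_k)\big).$$

For fixed $j$, the index intervals that occur here have disjoint interiors. At most one crosses between the legs, and it has $\rho\le1$. Apply (6) and Proposition 4.3(b) to the others, and sum over the $b$ values of $j$. The total load of the run is then

$$O\big(nb\nu(1+\lambda_R(0)+\lambda_R(\hat x))\big).\tag{8}$$

Fix $\hat x$ within $1$ of the infimum that defines $\Lambda$. Since $E\lambda_R=\lambda$, the expectation of (8) is $O(nb\nu\Lambda)$.

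The ideal run does not depend on the sketches. By Proposition 2.4, except with probability $1/(4U)$, the actual run coincides with it and obeys the load-dependent time bound. A query reports at most $\mathrm{load}(h)/\theta^2$ constraints, so the same bound covers the tests and anchor changes that follow it. These runs contribute an expected time

$$O\big((nb\nu\Lambda/\theta^2+U)\,pC_{\rm BAR}\log n\big).$$

This is within the claim, because $b$, $1/\theta$ and $p$ are all $O(\log(nK))$.

The remaining runs have probability at most $1/(2U)$. In them, each query with its tests and anchor changes costs $O(npC_{\rm BAR}\log n)$. Their contribution to the expectation is therefore $O(npC_{\rm BAR}\log n)$.

Apart from its query, each of the at most $U$ cuts costs $O(K^5C_{\rm BAR}+C_f)$, including rounding by bisection, since $|R|+|G|=O(K^5)$. Finally, an ideal run passes Step 4. So the expected number of runs is at most two. □

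## 5. Complexity results for specific problem classes

We first combine the two schemes to obtain the exact optimum, as in [2]. Under (A), let $\Delta$ be the least positive value of $f^*-\mathrm{val}(Q)$, with $\Delta=\infty$ if there is none.

**Corollary 5.1.** *Assume (A) and (B1)–(B3), with $X$ given by at most $d+1$ constraints. Suppose that $x^*$ lies on the boundary of at most $d$ of the sets $C_i$, and that $\varepsilon<\Delta$. Put*

$$\Lambda^*=1+\lambda(0)+\frac1n\sum_{i:\ \varrho_i(x^*)>0}\ln\Big(1+\frac4{\varrho_i(x^*)}\Big).$$

*Then $x^*$ can be found in expected time*

$$O\big(\nu\Lambda^*n\log^5(nK)\,C_{\rm BAR}+K^9C_{\rm BAR}+K^4C_f+d\log K\cdot C_{\rm SOLVE}(4d^2+2d+1)\big).$$

**Proof.** The set $Q$ of Theorem 4.4 has $\mathrm{val}(Q)>f^*-\Delta$, so $x(Q)=x^*$. Apply Theorem 3.1 to $\mathrm P(Q)$. By (4), $\Lambda\le\Lambda^*+O(dL/n)$. The last term contributes $O(K\log^5(nK)\,C_{\rm BAR})$, which the other terms absorb. □

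The number $\Lambda^*$ does not depend on $\varepsilon$. The precision needed to identify the optimum thus enters the leading term only through $\log L$.

Next consider dense constraints of the forms

$$|A_ix|^2+c_i^Tx+e_i\le0\qquad\text{or}\qquad|A_ix+b_i|-c_i^Tx-e_i\le0,\tag{9}$$

where $A_i$ has at most $s$ rows and $s\ge1$. Linear constraints are the case $A_i=0$. For this class no interior point is needed, provided that small violations are allowed.

**Corollary 5.2.** *Let (P) be feasible, with constraints of the forms (9) scaled so that $g_i\le1$ on $X$. Assume (B1), and let $X$ contain the ball of radius $r$ about the origin. Put $L=\lceil\log_2(2d/(r\varepsilon))\rceil$. A point $x\in X$ with $f(x)\le f^*+\varepsilon$ and $g_i(x)\le\varepsilon$ for all $i$ can be found in expected time*

$$O\big(nsd\,L\log^5(ndL)+(dL)^9sd+(dL)^4C_f\big).$$

**Proof.** Add a variable $z\in[0,3]$, replace the constraints by $g_i(x)\le z$, and minimize $f(x)+3z/\varepsilon$. Use the coordinates $(x/4,(z-2)/4)$, and divide the objective by $1+9/\varepsilon$. Then (B1) and (B2) hold with radius $r/4$. The constraints keep the forms (9) and hold strictly at the new origin.

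We verify (B3) with $\nu=2$ and $C_{\rm BAR}=O(sd)$, using the standard barriers [13]. For a quadratic constraint $g\le0$, take $\phi=-\ln(-g)$. Then $M$ consists of the row $\nabla g^T/(-g)$ and the matrix $\sqrt{2/(-g)}\,A$.

For a cone constraint, write $w=(c^Tx+e,\ Ax+b)$ and $E=\operatorname{diag}(1,-1,\dots,-1)$. Take $\phi=-\ln\delta$, where $\delta=w^TEw$. With $v=Ew/\sqrt\delta$ and $e_1$ the first unit vector, the Hessian with respect to $w$ is

$$\frac2\delta\,(2vv^T-E)=\frac2\delta\Big(\frac{(v+e_1)(v+e_1)^T}{1+v_1}-E\Big)^2.$$

In both cases a product with $M$ or $M^T$ costs $O(sd)$. A subgradient of $g$ provides separation.

Apply Theorem 4.4 with accuracy $\varepsilon/(1+9/\varepsilon)$. It gives $f(x)+3z/\varepsilon\le f^*+\varepsilon$. Since $|f|\le1$ on $X$, we have $z\le\varepsilon$. □

A dense instance of (9) has $\Theta(nsd)$ coefficients. So Corollary 5.2 is nearly linear in the input size, per bit of accuracy, when $n\ge(dL)^9$ and the objective is cheap to evaluate.

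Theorem 4.4 also covers linear matrix inequalities of order $k$ that hold strictly at the origin. There the log-determinant barrier gives $\nu=k$ and $C_{\rm BAR}=O(k^2d+k^3)$.

## 6. Concluding remarks

1. Theorem 3.1 improves (1) under the hypotheses of [2], without their nondegeneracy conditions. Theorem 4.4 needs more structure, and it improves on the leading term of (2) when $\nu\Lambda\log^5(nK)\,C_{\rm BAR}$ is small compared with $d\,C_{\rm CHECK}$. It is not a strongly polynomial bound.

2. We have not tried to minimize the power of $K$. For linear programs of moderate height, the algorithm of [3] remains faster. Our sketches also cost at least $d$ operations per constraint, so they do not exploit sparse rows.

3. The subproblems in Theorem 3.1 still have about $4d^2$ constraints. We do not know whether subproblems of size $d^{2-c}$, for some $c>0$, suffice to solve every convex program satisfying (A) exactly with polynomially many calls.
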